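# Sharp Time-to-Excitation Bounds for Reference Replay under Gain-Scheduled Concurrent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference replay lets concurrent learning (CL) collect data with finite excitation (FE) in finite time, provided the replayed segment passes an offline test. The known bound on this time needs a locally Lipschitz regressor and grows at least linearly in the unknown initial Lyapunov value $V_0$. We keep the noise-free, fully actuated plant, the controller, the update laws and the test, and schedule only the stored data and the scalar learning gain. For every continuous regressor, the update law based on Gram integrals then reaches FE by time $(2\kappa)^{-1}\ln V_0+O(1)$ for large $V_0$, where $\kappa$ is the least eigenvalue of the control gain. On a smooth example, no schedule improves this by more than an additive constant. If integration windows may be shortened at start-up, the bound becomes independent of the unknown parameters and also covers integral CL. The scheduled gain is not uniformly bounded, and we show that bounded gain and memory can force a time linear in $V_0$. Finally, if the regressor and the replayed reference are analytic, the first stored Gram integral is already FE.

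## I. Introduction

Lyapunov-based adaptive control achieves asymptotic tracking, but it generally identifies the plant parameters only under persistent excitation [2]. Concurrent learning (CL) adds recorded data to the update law [3]–[5]. Once these data have finite excitation (FE), the tracking and estimation errors decay exponentially. The data come from the closed loop, however, so the time $T^\star$ at which FE occurs depends on the parameters being sought.

Kaufmann and Reger [1] address this by replaying a training segment in the reference until FE is detected. They treat two derivative-free update laws: integral CL (ICL), and a law that integrates $Y^\top Y$ for the regressor $Y$, called the *Gram law* below. For continuous regressors and segments that pass an offline test, they prove $T^\star<\infty$ ([1], Thms. 1, 2). For locally Lipschitz regressors they also bound $T^\star$ ([1], Thm. 3). That bound is at least linear in the initial Lyapunov value $V_0$. For the Gram law and a polynomial regressor of degree $d\ge1$, it is of order $V_0^{2d}$.

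This work determines how early FE can be guaranteed in the same noise-free closed loop, assuming the offline test. Our main result (Theorem 1) is a rule for choosing the stored data and the learning gain. *For every continuous regressor, it gives the Gram law a time-to-FE of at most $(2\kappa)^{-1}\ln V_0+O(1)$. With shortened initial windows, it gives both laws a bound that does not involve the unknown parameters.* The control gain is arbitrary and stays fixed.

Theorem 2 shows that the coefficient $(2\kappa)^{-1}$ is optimal over this class of plants. It also shows that bounded gain and memory do not suffice, and that ICL with full windows admits no logarithmic bound in general. Two further results need no gain scheduling. Theorem 3 gives the Gram law, with the data acquisition of [1], a bound linear in $V_0$ for every continuous regressor. Theorem 4 removes the dependence on $V_0$ when the regressor and the replayed reference are analytic. Subsection III-E credits the earlier ideas used.

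*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\ln_+s=\ln\max\{1,s\}$. For $H\succeq0$, $H^\dagger$ is the pseudoinverse and $\lambda^+(H)$ is the least positive eigenvalue. Analytic means real-analytic.

## II. Preliminaries

As in [1], the plant and controller are
$$\dot x=Y(x)\theta+u,\qquad u=-Ke-Y(x)\hat\theta+\dot x_{\rm r}.\tag{1}$$
The regressor $Y:\mathbb R^n\to\mathbb R^{n\times p}$ is known and continuous, $\theta\in\mathbb R^p$ is unknown and constant, and $e=x-x_{\rm r}$. Fix symmetric $K,\Gamma\succ0$ and put $\kappa=\lambda_{\min}(K)$, $\tilde\theta=\hat\theta-\theta$ and $z=(e,\tilde\theta)$. The Lyapunov function is
$$V=\tfrac12\|e\|^2+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta,\qquad V_0=V|_{t=0}.$$

### A. Data acquisition and update laws

Fix $\Delta t>0$. An acquisition instant $\tau$ has the window $J_\tau=[\max\{0,\tau-\Delta t\},\tau]$. We speak of *full windows* if only $\tau\ge\Delta t$ is admissible, as in [1]. We speak of *shortened windows* if every $\tau>0$ is admissible, cf. ([6], Eqs. (12), (13)). Let
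$$\mathcal Y(\tau)=\int_{J_\tau}Y(x)\,ds,\qquad \mathcal W(\tau)=\int_{J_\tau}Y(x)^\top Y(x)\,ds.$$
The two laws use the data
$$\begin{aligned}
\text{ICL:}\quad&\mathcal A(\tau)=\mathcal Y(\tau)^\top\mathcal Y(\tau),&\mathcal B(\tau)&=\mathcal Y(\tau)^\top\textstyle\int_{J_\tau}(dx-u\,ds),\\
\text{Gram:}\quad&\mathcal A(\tau)=\mathcal W(\tau),&\mathcal B(\tau)&=\textstyle\int_{J_\tau}Y(x)^\top(dx-u\,ds).
\end{aligned}$$
In both cases $\mathcal B(\tau)=\mathcal A(\tau)\theta$.

A *schedule* consists of a gain $k(t)\ge0$ and a finite set $\mathcal T(t)$ of admissible instants $\tau\le t$, both piecewise constant in $t$. The update law is
$$\dot{\hat\theta}=\Gamma\Big(Y(x)^\top e-k\sum_{\tau\in\mathcal T(t)}\big(\mathcal A(\tau)\hat\theta-\mathcal B(\tau)\big)\Big).\tag{2}$$
With $G(t)=\sum_{\tau\in\mathcal T(t)}\mathcal A(\tau)\succeq0$, the closed loop obeys
$$\dot e=-Ke-Y(x)\tilde\theta,\qquad\dot{\tilde\theta}=\Gamma\big(Y(x)^\top e-kG\tilde\theta\big),\tag{3}$$
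$$\dot V=-e^\top Ke-k\tilde\theta^\top G\tilde\theta\le-\kappa\|e\|^2.\tag{4}$$
Solutions exist by Peano's theorem and are global by (4). If they are not unique, our statements apply to each of them. The time-to-FE is
$$T^\star=\inf\{t:G(t)\succ0\}.$$

### B. Reference replay and offline tests

Let $\eta\in C^1$ be the periodic extension of a training segment of length $T_{\rm p}\ge\Delta t$. Reference replay sets $x_{\rm r}=\eta$ before $T^\star$. Afterwards, $x_{\rm r}$ is a desired $C^1$ reference $x_{\rm d}$ with $x_{\rm d},\dot x_{\rm d}$ bounded. By (4),
$$V(t)\le V_0,\qquad\int_0^t\|e\|^2ds\le V_0/\kappa\qquad(t<T^\star).\tag{5}$$

For a finite set $\mathcal T_{\rm t}\subset[\Delta t,T_{\rm p}]$, let $\mathcal Y_{\rm t},\mathcal W_{\rm t}$ be the window integrals with $\eta$ in place of $x$. The *ICL test* of [1] is $\sum_{\tau\in\mathcal T_{\rm t}}\mathcal Y_{\rm t}(\tau)^\top\mathcal Y_{\rm t}(\tau)\succ0$. The *Gram test* is $\sum_{\tau\in\mathcal T_{\rm t}}\mathcal W_{\rm t}(\tau)\succ0$. Since $\mathcal W_{\rm t}(\tau)\vartheta=0$ holds exactly when $Y(\eta)\vartheta=0$ on $J_\tau$, the ICL test implies the Gram test, which in turn implies
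$$\int_0^{T_{\rm p}}Y(\eta)^\top Y(\eta)\,ds\succ0.\tag{6}$$

**Definition 1.** A number $\delta>0$ is a *margin* if $\int_JY(\xi)^\top Y(\xi)\,ds\succ0$ for every interval $J$ of length $T_{\rm p}$ and every continuous path $\xi$ with $\|\xi-\eta\|\le\delta$ on $J$.

Under (6), Lemma 2 in the Appendix provides a margin that depends only on $Y$ and $\eta$.

Once FE has occurred, we freeze $\mathcal T$ and set $k=\kappa/\lambda_{\min}(\Gamma^{1/2}G\Gamma^{1/2})$. Then (4) gives $\dot V\le-2\kappa V$. Because $\sqrt{2V}$ is a norm of $z$, for $t\ge T^\star$ we have
$$\sqrt{2V(t)}\le\Big(\sqrt{2V_0}+\|x_{\rm d}(T^\star)-\eta(T^\star)\|\Big)\exp\big(-\kappa(t-T^\star)\big).\tag{7}$$
It therefore remains to bound $T^\star$.

## III. Results

### A. A deadline for FE under continuous regressors

We treat two settings at once:

- **(F)** the Gram law with full windows, and $t_0=\Delta t$;
- **(S)** either law with shortened windows, and $t_0=0$.

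The parameter directions not yet excited at time $t$ form the subspace
$$\mathcal N(t)=\{\vartheta\in\mathbb R^p:Y(x(s))\vartheta=0\text{ for all }s\in(0,t)\}.$$
By Lemma 1 in the Appendix, in either setting and at any $t\ge t_0$, one can store at most $p$ instants such that $\ker G=\mathcal N(t)$.

In this subsection, $e=x-\eta$. Fix a margin $\delta$ and keep $\mathcal T=\emptyset$, $k=0$ before $t_0$. At $t_0$, compute
$$\rho=\max\{\|e(t_0)\|,\delta/2\},\qquad T_{\rm d}=t_0+T_{\rm p}+\kappa^{-1}\ln(2\rho/\delta),$$
$$M=\max\big\{\|Y(\eta(s)+\xi)\Gamma^{1/2}\|:s\in[0,T_{\rm p}],\ \|\xi\|\le2\rho\big\}.$$
From then on, monitor the weighted error $\bar e(t)=\exp(\kappa(t-t_0))\|e(t)\|$. The *deadline schedule* performs the following steps at $t_j$, $j=0,1,\dots$

1. Store at most $p$ instants with $\ker G(t_j)=\mathcal N(t_j)$. If $G(t_j)\succ0$, replay ends.
2. Otherwise put $H_j=\Gamma^{1/2}G(t_j)\Gamma^{1/2}$ and compute
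$$Q_j=\exp(\kappa(t_j-t_0))\,\Big\|H_j^\dagger\Gamma^{1/2}\sum_{\tau\in\mathcal T(t_j)}\big(\mathcal A(\tau)\hat\theta(t_j)-\mathcal B(\tau)\big)\Big\|,$$
$$\beta_j=\kappa+\frac{2pM}{\rho}\big(Q_j+2\rho MT_{\rm d}\big).\tag{8}$$
Set $k=\beta_j/\lambda^+(H_j)$, or $k=0$ if $H_j=0$.
3. Hold $k$ and $\mathcal T$ until $\bar e$ reaches $(1+\frac{j+1}{p})\rho$ or $t$ reaches $T_{\rm d}$. The earlier of these instants is $t_{j+1}$.

No step uses $\theta$ or a bound on it.

**Theorem 1.** *Let $Y$ be continuous, let (6) hold, and let $\delta$ be a margin. Consider (1), (2) under reference replay with the deadline schedule. For all $K,\Gamma\succ0$, $\theta$, $x(0)$ and $\hat\theta(0)$, FE occurs at some $T^\star\le T_{\rm d}$, preceded by at most $p$ updates of the schedule. Afterwards (7) holds. In setting (F),*
$$T^\star\le\Delta t+T_{\rm p}+\frac1\kappa\ln_+\frac{2\|e(\Delta t)\|}{\delta}\le\Delta t+T_{\rm p}+\frac1{2\kappa}\ln_+\frac{8V_0}{\delta^2}.\tag{9}$$
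*In setting (S),*
$$T^\star\le T_{\rm p}+\frac1\kappa\ln_+\frac{2\|e(0)\|}{\delta}.\tag{10}$$

*Proof.* We show that $\bar e$ can reach its next threshold only if a new parameter direction has been excited.

1a) *Induction hypothesis.* Suppose that replay has not ended at $t_j$, and that
$$t_j<T_{\rm d},\qquad\bar e(t_j)\le(1+j/p)\rho,\qquad\operatorname{rank}G(t_j)\ge j.\tag{11}$$
These conditions hold for $j=0$. As $G(t_j)$ is singular, $j\le p-1$. Step 3 therefore gives $t_{j+1}>t_j$ and $\bar e\le2\rho$ on $[t_j,t_{j+1}]$. In particular, $\Psi=Y(x)\Gamma^{1/2}$ satisfies $\|\Psi\|\le M$ there. Note that $M>0$ by (6).

1b) *Error growth without new excitation.* Assume $\mathcal N(t_{j+1})=\mathcal N(t_j)$. Let $P$ be the orthogonal projector onto the range of $H_j$. Since $\ker H_j=\Gamma^{-1/2}\mathcal N(t_j)$, we have $\Psi=\Psi P$ on $[t_j,t_{j+1}]$. With $q=P\Gamma^{-1/2}\tilde\theta$, (3) yields
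$$\dot e=-Ke-\Psi q,\qquad\dot q=P\Psi^\top e-kH_jq,$$
where $kq^\top H_jq\ge\beta_j\|q\|^2$.

Put $\bar q(t)=\exp(\kappa(t-t_0))\|q(t)\|$. The sum in step 2 equals $G(t_j)\tilde\theta(t_j)$, and $H_j^\dagger H_j=P$. Hence $\bar q(t_j)=Q_j$. The functions $\bar e,\bar q$ are absolutely continuous and satisfy, almost everywhere,
$$\dot{\bar e}\le M\bar q,\qquad\dot{\bar q}\le-(\beta_j-\kappa)\bar q+2\rho M.$$
Integrating the second inequality and using (8) gives
$$\int_{t_j}^{t_{j+1}}\bar q\,ds\le\frac{Q_j+2\rho MT_{\rm d}}{\beta_j-\kappa}=\frac{\rho}{2pM}.$$
The first inequality then yields
$$\bar e(t_{j+1})\le\Big(1+\frac jp+\frac1{2p}\Big)\rho<\Big(1+\frac{j+1}p\Big)\rho.$$

1c) *Counting the updates.* If $t_{j+1}<T_{\rm d}$, the threshold has been reached. By 1b), $\mathcal N(t_{j+1})$ is then a proper subspace of $\mathcal N(t_j)$. The rank of $G$ increases, and (11) holds for $j+1$. Thus, after at most $p$ updates without FE, the next update either finds FE or takes place at $T_{\rm d}$.

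1d) *FE at the deadline.* In the latter case, $\bar e\le2\rho$ on $[t_0,T_{\rm d}]$. By the definition of $T_{\rm d}$, this gives $\|e\|\le\delta$ on $[T_{\rm d}-T_{\rm p},T_{\rm d}]$. Since $\delta$ is a margin, $\mathcal N(T_{\rm d})=\{0\}$, so step 1 finds FE. Finally, (9) and (10) follow from the definition of $\rho$ and from $\|e(t_0)\|^2\le2V_0$. ∎

The first bound in (9) is known to the controller at time $\Delta t$, and (10) is known at time $0$. In setting (S) with $\|e(0)\|\le\delta/2$, one pass through the training segment suffices for every $\theta$ and every $K$. The one-pass guarantee of [1] needs a known bound on $V_0$ and a correspondingly large $K$.

*Remark 1.* The gain in [1] switches between zero and one constant. Here it takes up to $p$ data-dependent values before FE, and these may be large. The estimate $\hat\theta$ remains continuous, and (5) bounds $z$ and $u$ during replay independently of $k$. A large $k$ may, however, make $u$ change quickly.

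### B. Optimality of the deadline

The next bounds hold even for schedules that know $\theta$.

**Theorem 2.** *Let $K=\kappa\mathrm I$ with any $\kappa>0$, and let $\Gamma=\mathrm I$. For each statement below, there are a $C^\infty$ regressor, an analytic $\eta$, a window length $\Delta t$ and a set $\mathcal T_{\rm t}$ that pass both offline tests and for which the statement holds.*

*(i) With full windows, there are fixed $x(0)$, $\hat\theta(0)$, a constant $C_0$, and parameters $\theta$ with $V_0\to\infty$ such that, for either law and every schedule,*
$$T^\star\ge\frac1{2\kappa}\ln V_0-C_0.$$

*(ii) Let $C=2+4\kappa$. For every $V_0>9C^2/2$, there is an initial error with this Lyapunov value and $e(0)=0$ such that, for either law, either window type and every schedule with $k(t)|\mathcal T(t)|\le\bar k$ before $T^\star$,*
$$T^\star\ge\frac{V_0-9C^2/2}{4C+\bar kC^2}.$$

*(iii) For ICL with full windows, there are $c_0>0$ and initial errors with $V_0\to\infty$ such that every schedule has $T^\star\ge c_0V_0/(\ln V_0)^3$.*

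*Proof.* Let $\chi(s)=\exp(-1/s)$ for $s>0$ and $\chi(s)=0$ otherwise. This function is smooth and nondecreasing, with $0\le\chi<1$ and $\chi(1)>1/3$.

2a) *Plant for (i) and (ii).* Take $n=p=2$, $\Delta t=1$, $T_{\rm p}=2\pi$, $\mathcal T_{\rm t}=\{1,3\}$ and
$$Y(x)=\begin{pmatrix}\chi(x_1)+\chi(x_2-1)&\chi(x_1-1)\\0&0\end{pmatrix},\qquad\eta(t)=\begin{pmatrix}2-2\cos t\\0\end{pmatrix}.$$
We have $0<\eta_1(t)\le t^2\le1$ on $(0,1]$ and $\eta_1\ge2$ on $[2,3]$. So the first row of $\mathcal Y_{\rm t}(1)$ is a positive multiple of $(1,0)$, while that of $\mathcal Y_{\rm t}(3)$ has a positive second entry. Both tests hold.

FE cannot occur before $x_1$ has exceeded $1$, since the second column of $Y(x)$ vanishes until then. We take $\hat\theta(0)=0$ and $\theta=(-R,0)^\top$ with $R>0$.

2b) *Proof of (i).* Let $x(0)=(0,\exp\kappa)^\top$. Then $x_2(t)=\exp(\kappa(1-t))$. Hence $y(t)=\chi(x_2(t)-1)$ is nonincreasing, positive for $t<1$ and zero for $t\ge1$. Consider on $[0,1]$ the linear system
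$$\dot a=-\kappa a-yb,\qquad\dot b=ya,\qquad a(0)=0,\quad b(0)=R.$$
Since $a^2+b^2$ does not increase, we obtain successively $|b|\le R$, $|a|\le Rt$ and $b\ge R/2$. Therefore
$$a(t)\le-\frac R2\exp(-\kappa)\int_0^ty\,ds\le-cRt,\qquad c=\frac12\exp(-\kappa)\int_0^1y\,ds>0.$$

Let $cR>4$. Then $\eta_1+a\le0$ on $[0,1]$. No full window exists before time $1$, so by uniqueness the closed loop has $(e_1,\tilde\theta_1)=(a,b)$ on $[0,1]$. In particular, $e_1(1)\le-cR$.

After time $1$, as long as $e_1<-4$, we have $x_1<0$ and $Y(x)=0$. Thus $\dot e_1=-\kappa e_1$ whatever the schedule does, and
$$T^\star\ge1+\kappa^{-1}\ln(cR/4).$$
The claim follows from $2V_0=R^2+\exp(2\kappa)$.

2c) *Proof of (ii).* Let $x(0)=0$ and $R=\sqrt{2V_0}>3C$. Then $x_2\equiv0$. Let $[0,t_*)$ be the maximal interval on which $x_1<1$ and $\tilde\theta_1>3C$. On this interval $G=\operatorname{diag}(g,0)$ with $g\ge0$. With $\sigma=\chi(x_1)\tilde\theta_1\ge0$,
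$$\dot e_1=-\kappa e_1-\sigma,\qquad\dot{\tilde\theta}_1=\chi(x_1)e_1-kg\tilde\theta_1.$$
Hence $e_1\le0$ and $\tilde\theta_1$ is nonincreasing. Also $e_1\ge-4$, because $e_1\le-4$ implies $\sigma=0$ and $\dot e_1>0$.

It follows that $\dot x_1=\dot\eta_1-\kappa e_1-\sigma\le C-\sigma$. Wherever $\sigma>C$, both factors of $\sigma$ are therefore nonincreasing. Since $\sigma(0)=0$, this proves $\sigma\le C$. Consequently $\chi(x_1)\le1/3<\chi(1)$, and a finite $t_*$ must satisfy $\tilde\theta_1(t_*)=3C$.

For $s\le t<t_*$ we have $\chi(x_1(s))\tilde\theta_1(t)\le\sigma(s)\le C$. Windows have length at most $1$, so $g\tilde\theta_1^2\le|\mathcal T|C^2$ for both laws. Thus
$$\frac{d}{dt}\frac{\tilde\theta_1^2}{2}=\sigma e_1-kg\tilde\theta_1^2\ge-4C-\bar kC^2.$$
Integration and $T^\star\ge t_*$ give (ii).

2d) *Proof of (iii).* Take $n=4$, $p=1$, and write $x=(v,w)\in\mathbb C^2\cong\mathbb R^4$. Let $\gamma$ be a smooth real function with $\gamma=0$ on $[0,2]$ and $\gamma=\exp(-m)$ on $[4m-1,4m+1]$ for every integer $m\ge1$. Put $\Delta t=T_{\rm p}=2\pi$, $\mathcal T_{\rm t}=\{2\pi\}$ and
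$$Y(x)=\big(\gamma(|v|)w+\chi(1-|v|^2),\,0\big),\qquad\eta(t)=(0,\exp(it)).$$
Both tests hold because $Y(\eta)$ is a nonzero constant.

Fix $m$ and let $r=4m$, $\epsilon=\exp(-m)$. Start from
$$w(0)=1,\qquad\tilde\theta(0)=r|\kappa+i|/\epsilon,\qquad v(0)=-\epsilon\tilde\theta(0)/(\kappa+i).$$
Then $w=\exp(it)$ and $|v(0)|=r$. Put $\zeta=v\exp(-it)$. As long as $|\zeta-\zeta(0)|\le1$, we have $Y(x)=(\epsilon\exp(it),0)$. Every full window then has $\mathcal Y=0$. So $G=0$ for every schedule, and
$$\dot\zeta=-(\kappa+i)(\zeta-\zeta(0))-\epsilon(\tilde\theta-\tilde\theta(0)),\qquad\dot{\tilde\theta}=\epsilon\operatorname{Re}\zeta.$$
This gives $|\tilde\theta-\tilde\theta(0)|\le\epsilon(r+1)t$ and then $|\zeta-\zeta(0)|\le\epsilon^2(r+1)t/\kappa$. Hence
$$T^\star\ge\frac{\kappa\exp(2m)}{4m+1},\qquad\text{while}\quad V_0=8m^2\big(1+(1+\kappa^2)\exp(2m)\big).$$
As $\ln V_0\ge2m$, the claim holds with $c_0=\kappa/(10+5\kappa^2)$. ∎

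Part (i) matches (9) up to an additive constant. Comparison with (10) locates the unavoidable dependence on $\theta$: it arises during $[0,\Delta t)$, before any full window is available.

### C. The optimal order without gain scheduling

Let $T_{\max}=\max\mathcal T_{\rm t}$. The replay requirement of [1] is
$$\mathcal T(T_{\max}+lT_{\rm p})\supseteq\mathcal T_{\rm t}+lT_{\rm p}\quad\text{for all }l\in\mathbb N_0\text{ with }T_{\max}+lT_{\rm p}<T^\star.\tag{12}$$
We reuse the energy count of ([1], Thm. 3), with Lemma 2 in place of the Lipschitz estimate.

**Theorem 3.** *Let $Y$ be continuous and let the Gram test hold. There is $b^\star>0$, depending only on $Y,\eta,\mathcal T_{\rm t},\Delta t$, such that the Gram law with any schedule satisfying (12) has*
$$T^\star\le T_{\max}+T_{\rm p}\big\lfloor V_0/(\kappa b^\star)\big\rfloor.$$

*Proof.* Apply Lemma 2 to $S=\bigcup_{\tau\in\mathcal T_{\rm t}}J_\tau$ and set $b^\star=\delta_S^2\mu_S$. If $T_{\max}+lT_{\rm p}<T^\star$, then (12) provides a unit vector $\vartheta$ with $Y(x)\vartheta=0$ on $S+lT_{\rm p}$. Lemma 2 gives $\int_{S+lT_{\rm p}}\|e\|^2ds\ge b^\star$. These sets overlap only in null sets. By (5), at most $\lfloor V_0/(\kappa b^\star)\rfloor$ indices $l$ can therefore satisfy $T_{\max}+lT_{\rm p}<T^\star$. ∎

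By Theorem 2(ii), the linear order in $V_0$ is optimal for schedules with bounded gain and memory.

### D. Immediate FE under analytic regressors

The regressors in Theorem 2 are smooth but not analytic. In the analytic case, the delay disappears.

**Theorem 4.** *Let $Y$ and the periodic reference $\eta$ be analytic. Use full windows and any $K,\Gamma\succ0$.*

*(i) Assume (6) and use the Gram law. If $t_1$ is the first time at which $\mathcal T$ is nonempty, then $T^\star=t_1$ for every $z(0)$. In particular, storing the first window gives $T^\star=\Delta t$. If (6) fails, FE never occurs from $z(0)=0$.*

*(ii) Assume the ICL test, use ICL with $k=0$ before $T^\star$, and let $\varepsilon>0$. For almost every tuple of $n+2p$ instants in $(\Delta t,\Delta t+\varepsilon)$, storing these instants as they occur gives $T^\star<\Delta t+\varepsilon$ for all $z(0)$ simultaneously.*

*(iii) Assume (6), with $Y$ polynomial and $\eta$ a trigonometric polynomial. There are $a,c>0$, depending only on $Y,\eta,K,\Gamma$, such that for all $z(0)$*
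$$\lambda_{\min}(\mathcal W(\Delta t))\ge c\,\min\{1,\Delta t\}^a(1+V_0)^{-a}.$$

*Proof.* 4a) *An auxiliary trajectory.* Let $z^0=(e^0,\tilde\theta^0)$ solve (3) from $z(0)$, with $k\equiv0$ and $x_{\rm r}=\eta$ for all time. Put $x^0=\eta+e^0$. The vector field is analytic and the solution is global, so $x^0$ is analytic in $(t,z(0))$. By (4), $e^0\in L^2$ and $z^0$ is bounded. Hence $\dot e^0$ is bounded, and Barbalat's lemma gives $e^0\to0$. The actual trajectory equals $x^0$ as long as replay continues and $kG=0$.

4b) *Proof of (i).* Suppose that $Y(x^0)\vartheta$ vanishes on a window. By analyticity it vanishes on $[0,\infty)$. Evaluating at $s+lT_{\rm p}$ and letting $l\to\infty$ gives $Y(\eta(s))\vartheta=0$ for all $s$. So $\vartheta=0$ by (6). Since $x=x^0$ on $[0,t_1]$, we obtain $G(t_1)\succ0$. Conversely, $z(0)=0$ gives $x=\eta$, so FE requires (6).

4c) *Proof of (ii).* The manifold $X=\mathbb R^{n+p}\times\mathbb S^{p-1}$ has dimension $n+2p-1$. For $\omega=(z(0),\vartheta)\in X$, define the smooth function
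$$f(\omega,\tau)=\Big\|\int_{\tau-\Delta t}^{\tau}Y(x^0(s))\vartheta\,ds\Big\|^2.$$
For $\tau\in\mathcal T_{\rm t}$, we have $f(\omega,\tau+lT_{\rm p})\to\|\mathcal Y_{\rm t}(\tau)\vartheta\|^2$ as $l\to\infty$. By the ICL test, the analytic function $f(\omega,\cdot)$ is not identically zero. Every zero of $f$ thus lies in one of the sets
$$\{\partial_\tau^{m-1}f=0,\ \partial_\tau^mf\ne0\},\qquad m\ge1.$$
By the implicit function theorem, these sets are covered by countably many smooth graphs $\tau=\psi_\alpha(\omega)$ over open subsets of $X$.

A tuple fails for some $z(0)$ only if all its entries are zeros of one $f(\omega,\cdot)$. It then lies in the image of one of the countably many maps $(\psi_{\alpha_1},\dots,\psi_{\alpha_{n+2p}})$. Each is a smooth map from dimension $n+2p-1$ into $\mathbb R^{n+2p}$, so its image has measure zero.

4d) *Proof of (iii).* Appending $\cos(2\pi t/T_{\rm p})$ and $\sin(2\pi t/T_{\rm p})$ to $z^0$ gives an autonomous polynomial system. Its state $w$ starts at $(z(0),1,0)$. The $j$th time derivative of $Y(x^0)$ is a polynomial matrix $h_j(w)$.

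By Hilbert's basis theorem, the ideal of $\mathbb R[w,\vartheta]$ generated by the entries of all $h_j(w)\vartheta$ is generated by those with $j\le N$, for some $N$. If these entries vanish at $(w(0),\vartheta)$, then $Y(x^0)\vartheta\equiv0$ by analyticity, and $\vartheta=0$ by 4b). Hence
$$\Lambda(z(0))=\lambda_{\min}\Big(\sum_{j=0}^Nh_j(w(0))^\top h_j(w(0))\Big)>0.$$

A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth ([7], Prop. 2.6.2). We apply this to $1/\Lambda$ and use $V\le V_0$ along $z^0$. With $r=1+V_0$, there are then constants $b,c_1,c_2>0$ such that
$$\Lambda(z(0))\ge c_1r^{-2b},\qquad\sup_{t\ge0}\|h_{N+1}(w(t))\|\le c_2r^b.$$
Taylor's formula and the equivalence of norms on polynomials of degree at most $N$ give $c_3>0$ such that, for unit $\vartheta$ and $0<s\le1$,
$$\|Y(x^0)\vartheta\|_{L^2(0,s)}\ge s^{N+1/2}\big(c_3r^{-b}-c_2r^bs\big).$$
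Choose $s=\min\{1,\Delta t\}\min\{1,c_3/(2c_2)\}r^{-2b}$. Then $s\le\Delta t$, and the bracket is at least $c_3r^{-b}/2$. Squaring proves the claim. ∎

*Remark 2.* Analyticity of $\eta$ can always be arranged. The offline tests survive small uniform perturbations of $\eta$, and trigonometric polynomials are uniformly dense among continuous periodic functions.

### E. Contextualization with respect to earlier work

The closest work is [1], which supplies the replay mechanism, the offline tests, and the observation that close tracking transfers excitation to the data. As reported there, Gallegos and Aguila-Camacho ([8], Thm. 5.6) had obtained FE for an integral-memory estimator by temporarily changing the reference, without a bound on the time.

Theorem 1 uses two earlier ideas. Triggering on the regulation error and bounding the number of effective updates by the number of parameters is due to Karafyllis, Kontorinaki and Krstic [9]. They reset the estimate by batch least squares, and bound the identification time under a closed-loop observability hypothesis. The decomposition of $\tilde\theta$ into excited and unexcited parts is used for composite learning in [6]. One could also confine $e$ by funnel control [10], which raises the control gain as needed. Here the laws (1), (2) and the matrices $K,\Gamma$ are kept, and Theorems 1 and 2 identify the fastest guarantee available in setting (F).

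The example in 2c) is related to the slow convergence of classical adaptive loops from large parameter errors studied in [11]. The dimension count in 4c) follows Sontag's argument for generic experiments [12]. Analyticity has also been used to obtain excitation from random inputs in discrete time [13]. Theorem 4(i) instead combines analyticity with asymptotic tracking, and needs neither randomness nor genericity.

As in [1], all results assume exact data and an exact rank test. No robustness to noise is claimed. For ICL with full windows and a non-analytic regressor, we give lower bounds but no new upper bound.

## IV. Example

We evaluate the guarantees on the simulation example of [1]. There, $n=1$ and $p=2$, with $Y(x)=(1,1)$ for $x<1$ and $Y(x)=(x^2,x^3)$ otherwise. The reference is $\eta(t)=1+\cos(\pi t/5)$, with $T_{\rm p}=10$, $\Delta t=1.25$ and $\mathcal T_{\rm t}=\{1.25,2.5\}$. Further, $\Gamma=0.1\,\mathrm I$, $e(0)=-5$ and $\tilde\theta(0)=(0.1,0.9)^\top$, so $V_0=16.6$.

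The tube used in ([1], Thm. 3) extends beyond $x=7.76$. On it, the maximum of $\|Y\|$ exceeds $467$ and the Lipschitz constant exceeds $180$. With the training eigenvalue $0.0922$ reported in [1], its cycle bound for the Gram law is at least
$$\Big\lfloor\frac{16.6\cdot2.5}{K}\Big(\frac{467\cdot2\cdot180}{0.0922}\Big)^2\Big\rfloor.$$
This exceeds $10^{13}$ for each of the gains $K=0.2,\,1,\,5$ used there.

A path within $0.9$ of $\eta$ over a period visits a point below $1$ and a point $\xi>1$. The rows $(1,1)$ and $(\xi^2,\xi^3)$ are independent, so $\delta=0.9$ is a margin. Under the deadline schedule, (9) gives
$$T^\star\le11.25+2.55/K,$$
which is less than three cycles for all three gains. With shortened windows, (10) gives $T^\star\le10+2.41/K$ for both laws and every $\theta\in\mathbb R^2$. These figures compare proven guarantees, not simulated times.

## Appendix

**Lemma 1.** *In settings (F) and (S), for every $t\ge t_0$ there is a set of at most $p$ admissible instants $\tau\le t$ whose matrices satisfy $\ker\sum_\tau\mathcal A(\tau)=\mathcal N(t)$.*

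*Proof.* For $t=0$, take the empty set. For $t>0$, every $\ker\mathcal A(\tau)$ with admissible $\tau\le t$ contains $\mathcal N(t)$. We show that the intersection of these kernels equals $\mathcal N(t)$.

For the Gram law, the windows ending at $t$ and at the multiples of $\Delta t$ in $(0,t]$ cover $[0,t]$, which suffices. For ICL with shortened windows, let $\vartheta$ lie in the intersection and put $F(\tau)=\int_0^\tau Y(x)\vartheta\,ds$. Then $F(\tau)=F(\max\{0,\tau-\Delta t\})$ on $[0,t]$. Iteration gives $F\equiv0$, so $\vartheta\in\mathcal N(t)$.

Now select instants one at a time, each lowering the dimension of the common kernel. This ends after at most $p$ selections. The kernel of a sum of positive semidefinite matrices is their common kernel. ∎

For ICL, this selection uses the record of $x$ and $u$ on $[0,t]$, where $t\le T_{\rm d}$.

**Lemma 2.** *Let $S\subseteq[0,T_{\rm p}]$ be a finite union of intervals of total length $|S|$, with $\lambda_S=\lambda_{\min}\big(\int_SY(\eta)^\top Y(\eta)\,ds\big)>0$. Let $M_{\rm t}=\max_s\|Y(\eta(s))\|$ and $\mu_S=\lambda_S/(2M_{\rm t}^2)$. Choose $\delta_S>0$ such that, for all $s$ and $\xi$,*
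$$\|\xi-\eta(s)\|\le\delta_S\ \Longrightarrow\ \|Y(\xi)-Y(\eta(s))\|^2\le\frac{\lambda_S}{2|S|}.$$
*If a measurable path $\xi$ and a unit vector $\vartheta$ satisfy $Y(\xi)\vartheta=0$ on $S$, then $\|\xi-\eta\|>\delta_S$ on a subset of $S$ of measure at least $\mu_S$. For $S=[0,T_{\rm p}]$, the number $\delta_S$ is a margin.*

*Proof.* Such a $\delta_S$ exists because $Y$ is uniformly continuous on a compact neighborhood of the range of $\eta$. Let $E=\{s\in S:\|\xi(s)-\eta(s)\|>\delta_S\}$. On $S\setminus E$,
$$\|Y(\eta)\vartheta\|^2=\|(Y(\eta)-Y(\xi))\vartheta\|^2\le\lambda_S/(2|S|).$$
Hence $\lambda_S\le\int_S\|Y(\eta)\vartheta\|^2ds\le\lambda_S/2+M_{\rm t}^2|E|$, so $|E|\ge\mu_S$.

For the last claim, take a continuous path with singular Gram integral on an interval of length $T_{\rm p}$, and reduce time modulo $T_{\rm p}$. The first claim shows that its distance from $\eta$ exceeds $\delta_S$ somewhere. ∎
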